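# A Short Convergence Proof for the αBB Algorithm on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given that the branch and bound algorithm of Maranas and Floudas converges to the global minimum. The objective may be any continuous function on a box, provided that the parameters α are nonnegative and bounded and that the subproblems are solved exactly. A large gap between the bounds can occur only when the side about to be halved is long, and cuts of this kind cannot produce many pieces. One volume count therefore yields convergence of both bounds, finite ε-convergence, and an upper bound on the number of iterations, which is attained in an example. The convergence proof needs no estimate of diameter against depth, no bound on aspect ratios, and no monotonicity of the lower bounds.

**Keywords:** Global Optimization, Branch and Bound, αBB, Finite ε-Convergence, Volume Argument

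## 1. Introduction

When its bond lengths and bond angles are held fixed, the potential energy of a molecule becomes a nonconvex function of its torsion angles. In 1994 Maranas and Floudas [8] proposed to minimize this function by branch and bound, subtracting a quadratic on each box to obtain a convex underestimator. The method was later extended to constrained problems under the name αBB [1]. The main theorem of [8], Theorem 4, asserts that the algorithm converges to the global minimum.

Proofs of such theorems fall into three groups.

*Limit arguments* follow an infinite nested sequence of boxes. This is the route of [8], which verifies that the subdivision is exhaustive, the bounding consistent and the selection bound improving, and then invokes Theorem IV.3 of Horst and Tuy [7].

*Depth arguments* use the rate at which diameters decrease down the search tree, and then count the nodes above a critical depth. They appear in Section 8 of [8] and in the work of Schöbel and Scholz [11]. Munos [9] and Bachoc, Cesari and Gerchinovitz [2] obtain finer counts, taking the decay of diameters as a hypothesis. Dym [5] treats a breadth-first search.

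*Volume arguments* are the closest to the present one. Balakrishnan, Boyd and Balemi [3] (see also [4]) observe that after many cuts some box has small volume. A lemma on aspect ratios converts small volume into small diameter, and the gap is then estimated at the iteration in which the parent of that box was split. Disjoint volumes are also used in the analysis of outer approximation methods; see Rashwan [10] for a recent instance.

For bisection of boxes, each of the three routes needs a geometric statement showing that boxes become small. The proof below omits that step. It considers only the cuts of long sides and uses the immediate fact that these leave no side short. The count that follows is the familiar one from the puzzle of breaking a chocolate bar: each break adds one piece, and there cannot be more pieces than squares.

The algorithm and the estimate in Section 3 are due to [8], and the argument for the validity of the bounds is standard. Both the estimate and the validity are proved again here. The contribution is the shorter route from these facts to the theorem.

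## 2. Problem Discussion

Let $X\subset\mathbb R^K$ be a closed box with side lengths $w_1,\dots,w_K>0$ and diagonal $D=(\sum_k w_k^2)^{1/2}$. For torsion angles, $X=[0,2\pi]^K$. The problem is to find

$$V^*=\min_{t\in X}V(t).$$

The following assumptions hold throughout.

1. The function $V:X\to\mathbb R$ is continuous.
2. The parameter $\alpha_B$ used on a box $B\subseteq X$ satisfies $0\le\alpha_B\le\alpha$, for one constant $\alpha>0$.
3. The lower bounding function on each box is minimized exactly.

These assumptions cover the setting of [8], where $V$ is smooth and the parameter is not allowed to increase on passing to a smaller box.

The *scaled sides* of a box $B=\prod_k[a_k,b_k]\subseteq X$ are the numbers $(b_k-a_k)/w_k$. The largest of them is denoted by $h(B)$.

## 3. The Lower Bounding Function

For $B=\prod_k[a_k,b_k]$ define

$$\mathcal L_B(t)=V(t)-\alpha_B\sum_{k=1}^K(t_k-a_k)(b_k-t_k),\qquad \ell(B)=\min_{t\in B}\mathcal L_B(t).$$

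**Property 1:** *For every $t\in B$,*

$$0\le V(t)-\mathcal L_B(t)\le\tfrac14\,\alpha D^2h(B)^2 .$$

**Proof:** We have $0\le(t_k-a_k)(b_k-t_k)\le\frac14(b_k-a_k)^2\le\frac14w_k^2h(B)^2$. Sum over $k$ and use $0\le\alpha_B\le\alpha$. □

**Remark:** If $V$ is twice continuously differentiable, the Hessian of $\mathcal L_B$ is $\nabla^2V+2\alpha_BI$, so $\mathcal L_B$ is convex for large enough $\alpha_B$. Convexity makes Assumption 3 practical and plays no other role below.

## 4. Steps of the Algorithm

Ties may be broken arbitrarily.

**STEP 1 - Initialization.** Choose $\epsilon>0$ and $t^0\in X$. Set $B_0=X$, $U_0=V(t^0)$ and $n=1$. Start with an empty list of boxes.

**STEP 2 - Bisection.** Cut $B_{n-1}$ in two by halving a longest scaled side.

**STEP 3 - Bounding.** For each half $C$, compute $\ell(C)$. Add $C$ to the list if $\ell(C)\le U_{n-1}$, and discard it otherwise.

**STEP 4 - Selection.** Remove from the list a box $B_n$ with the least value of $\ell$. Let $t^n$ minimize $\mathcal L_{B_n}$ on $B_n$, and set

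$$L_n=\ell(B_n),\qquad U_n=\min\{U_{n-1},V(t^n)\}.$$

**STEP 5 - Test.** If $U_n-L_n\le\epsilon$, stop and return a point at which the value $U_n$ was recorded. Otherwise increase $n$ by one and go to Step 2.

**Remark:** In the listing in Section 6 of [8], the test precedes the evaluation of $V(t^n)$. It then reads $U_{n-1}-L_n\le\epsilon$, and the value returned is $U_{n-1}$. We call this the *delayed test* and treat both versions. Neither test affects the iterates, so the next section studies the sequence obtained by never stopping.

## 5. Proof of Convergence

**Theorem 1:** *Under Assumptions 1–3, let Steps 2–4 be repeated indefinitely.*

*(i) Step 4 always finds the list nonempty, and $L_n\le V^*\le U_n$ for all $n\ge1$.*

*(ii) For each $M\in\{2,4,8,\dots\}$, the inequality*

$$U_n-L_n\le\frac{\alpha D^2}{4M^2}\tag{1}$$

*fails for at most $M^K-2$ indices $n\ge1$.*

*Consequently $L_n\to V^*$ and $U_n\to V^*$. For every $\epsilon>0$, the algorithm with either test stops after finitely many iterations and returns a point of value at most $V^*+\epsilon$.*

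**Proof:** (i) Each $U_n$ is a value of $V$, so $V^*\le U_n$. Fix a global minimizer $t^*$. A box $C$ containing $t^*$ has $\ell(C)\le\mathcal L_C(t^*)\le V^*$, so it is never discarded. When such a box is cut, one of its halves contains $t^*$. Hence the list holds such a box at every selection, and $L_n\le V^*$.

(ii) Call a box *coarse* if $h(B)>1/M$. By Property 1,

$$U_n-L_n\le V(t^n)-\mathcal L_{B_n}(t^n)\le\tfrac14\,\alpha D^2h(B_n)^2,\tag{2}$$

so (1) can fail only when $B_n$ is coarse.

Starting again from $X$, perform only the cuts of the coarse boxes $B_n$, in their original order, and keep all the pieces. This is possible because the parent of a coarse box is coarse. Scaled sides are powers of $1/2$, so each of these cuts halves a scaled side of at least $2/M$, and no scaled side below $1/M$ ever appears. After $m$ such cuts, $X$ is therefore tiled by $m+1$ boxes, each of volume at least $M^{-K}\operatorname{vol}X$. Thus

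$$m+1\le M^K .$$

So at most $M^K-1$ of the boxes $B_0,B_1,\dots$ are coarse, and $B_0$ is one of them. This proves (ii).

Since $M$ is arbitrary, $U_n-L_n\to0$, and by (i) both bounds tend to $V^*$. Each test is therefore eventually met, and the value returned is at most $L_n+\epsilon\le V^*+\epsilon$. □

**Remark:** Theorem 1 contains Theorem 4 of [8]. By continuity, every accumulation point of the sequence of best recorded points is a global minimizer. The next section reads an iteration bound off the same count.

## 6. Bounds on the Number of Iterations

Put $\delta=\sqrt{4\epsilon/\alpha}$. If $\delta\ge D$, then (2) shows that Step 5 stops the algorithm at $n=1$. In general we have the following bound.

**Theorem 2:** *Under Assumptions 1–3, let $M$ be the least number in $\{2,4,8,\dots\}$ with $M\ge D/\delta$. The algorithm stops within $M^K-1$ iterations. If $\alpha_C\le\alpha_B$ whenever $C$ is a half of $B$, then with the delayed test it stops within $M^K$ iterations.*

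**Proof:** By Theorem 1, some $n$ with $1\le n\le M^K-1$ satisfies (1). The right side of (1) is at most $\alpha\delta^2/4=\epsilon$, which gives the first claim.

Under the additional hypothesis, $\mathcal L_C\ge\mathcal L_B$ on each half $C$ of $B$, because none of the nonnegative factors in the subtracted terms increases. The box $B_{n+1}$ either is a half of $B_n$ or was on the list when $B_n$ was selected. In both cases $L_{n+1}\ge L_n$. Hence $U_n-L_{n+1}\le\epsilon$, and the delayed test is met at iteration $n+1$. □

**Remark:** Theorem 5 of [8] states the upper bound $(D^2/\delta)^K-1$. Suppose that $\delta<D$, so that $M<2D/\delta$. If also $D\ge3$, as is the case for $[0,2\pi]^K$, then $D^2/\delta>3M/2\ge M+1$. The stated bound is then at least $M^K$, so it follows from Theorem 2 for both tests. On small boxes the stated bound can fail (Section 7.1). Its numerator was presumably meant to be $D$.

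**Remark:** Theorem 6 of [8] is a best-case count of the levels needed to reach a small box. Volume gives such a count as well. Since $\operatorname{vol}B_n\ge2^{-n}\operatorname{vol}X$, the inequality $h(B_n)\le1/M$ requires $n\ge K\log_2M$. This is not a lower bound on the length of every run, because the gap may close while the boxes are still large (Section 7.2).

## 7. Examples

### 7.1. A constant potential

Let $X=[0,w]^K$, $V=0$ and $\alpha_B=\alpha$. Choose $\epsilon$ so that $D/\delta=M\in\{2,4,8,\dots\}$. A box with diagonal $d$ has $\ell=-\alpha d^2/4$, and nothing is discarded.

If either test is met at iteration $n$, then all $n+1$ pieces have diagonal at most $D/M$. By the inequality of arithmetic and geometric means, each has volume at most $(w/M)^K$. Hence $n\ge M^K-1$, and the first bound of Theorem 2 is attained. When $D<1$, this number exceeds $(D^2/\delta)^K-1$.

### 7.2. A linear potential

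Let $X=[0,1]$, $V(t)=t$, $\alpha_B=1$ and $t^0=0$. The lower bounding function equals $t/2+t^2$ on $[0,\frac12]$ and is positive on $[\frac12,1]$. Thus $L_1=U_1=U_0=0$, and both tests are met at the first iteration for every $\epsilon>0$.

### 7.3. A subdivision that is not exhaustive

The count also applies when the boxes do not become small. Keep the first cut and the test of Step 5. For $n\ge1$, cut $B_n$ at $t^n_k$ in a coordinate $k$ that maximizes $(t_k^n-a_k)(b_k-t_k^n)$. Rules of this kind, and convergence theorems for them, go back to Falk and Soland [6]; see also [7].

If the test fails at iteration $n$, the first inequality in (2) shows that this product exceeds $\epsilon/(\alpha K)$. Both factors are at most $w_k$, so both new scaled sides exceed $\epsilon/(\alpha Kw_k^2)$. Hence no scaled side ever falls below

$$\sigma=\min\left\{\tfrac12,\ \frac{\epsilon}{\alpha KD^2}\right\}.$$

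The proof of Theorem 1(i) is unchanged. By the volume count, the algorithm returns an $\epsilon$-optimal point within $\sigma^{-K}-1$ iterations.

Now take $X=[0,1]^2$, $V(t)=t_2$ and $\alpha_B=1$, with the first cut in the coordinate $t_1$. On $[a,b]\times[0,1]$ the lower bounding function is $t_2^2-(t_1-a)(b-t_1)$, whose only minimizer is $(\frac{a+b}2,0)$. The second side is therefore never cut. All diameters stay above $1$, and the aspect ratios are unbounded as $\epsilon\to0$. The geometric statements described in Section 1 fail for this rule, while the count still applies.

## 8. Summary and Conclusions

For a continuous objective on a box, with bounded nonnegative parameters and exactly solved subproblems, the convergence theorem of Maranas and Floudas was derived from one quadratic inequality and one volume count. A large gap forces the next cut to fall on a long side, and only a bounded number of such cuts can be made. This gives the limits of both bounds and a worst-case iteration count together, without any appeal to the general theory of branch and bound.
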